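# A Short Proof of Fully Adaptive Composition in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitehouse, Ramdas, Rogers and Wu showed that the rate of advanced composition survives when privacy parameters are chosen adaptively. They derived this *privacy filter* from a filter for approximate zCDP, using a supermartingale and conversions between notions of privacy. We give a short, self-contained proof of both filters. It tracks a single inequality, $Pf\le K\|f\|_{L^s(Q)}+\delta$, over functions $f$ with values in $[0,1]$. This inequality follows from the definition of differential privacy by Hölder's inequality, and it composes by induction. The resulting proof of the $(\epsilon,\delta)$ filter needs no martingales, no densities for the algorithms, and no decomposition of their output distributions. It covers arbitrary measurable output spaces and interactions that never stop.

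## 1 Introduction

An algorithm $A:\mathcal X\to\mathcal Y$ is *$(\epsilon,\delta)$-differentially private*, or $(\epsilon,\delta)$-DP (Dwork et al., 2006a,b), if all neighboring datasets $x,x'$ and all events $G$ satisfy
$$
\mathbb P(A(x)\in G)\le e^{\epsilon}\,\mathbb P(A(x')\in G)+\delta. \tag{1}
$$
This guarantee weakens slowly under repeated access to the data. By advanced composition (Dwork et al., 2010; Kairouz et al., 2015), running $n$ algorithms with parameters $(\epsilon_m,\delta_m)$ is $(\epsilon,\delta'+\sum_m\delta_m)$-DP for
$$
\epsilon=\sqrt{2\log(1/\delta')\sum_{m\le n}\epsilon_m^2}+\sum_{m\le n}\epsilon_m\tanh(\epsilon_m/2). \tag{2}
$$

The parameters in (2) are constants. In *fully adaptive* composition (Rogers et al., 2016) they may depend on earlier outputs, and a stopping rule, called a *privacy filter*, ends the interaction before a budget is exceeded. Whitehouse et al. (2023) proved that (2), with its last sum rounded up to $\frac12\sum_m\epsilon_m^2$, gives a valid filter.

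Much of the work in proving this comes from the $\delta_m$. They allow infinite privacy loss, so existing proofs first replace each algorithm by a better-behaved object and then analyze the privacy loss of the replacements. We show that no replacement is needed. If we take expectations of $[0,1]$-valued functions, each $\delta_m$ stays an additive error from the first line of the proof to the last.

### 1.1 Related Work

**Privacy Filters:** Rogers et al. (2016) gave the first filters, and Feldman and Zrnic (2021) gave one for Rényi DP by a supermartingale argument. The main proof of Whitehouse et al. (2023) extends that argument, and it is the simplest proof of their theorem that we know. Counting the conversions it imports from Bun and Steinke (2016), it has five steps:

1. Split each $(\epsilon_m,\delta_m)$-DP pair of distributions into a purely private pair and a remainder.
2. Bound the Rényi divergences of the pure pair.
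3. Expand the product of the mixtures to extract an auxiliary law on transcripts.
4. Construct a supermartingale under that law and apply optional stopping.
5. Convert the resulting divergence bound back to (1).

Their second proof simulates each algorithm by a conditional randomized response and applies a time-uniform concentration inequality.

Filters for Gaussian DP are due to Smith and Thakurta (2022) and Koskela et al. (2023). Regehr et al. (2026) unify the pure, Gaussian and Rényi filters by tracking a residual budget in the Blackwell order on privacy loss distributions. Our induction also tracks a residual budget, which here is just two numbers.

**Privacy via Test Functions:** The technique closest to ours is that of Lyu (2022, Lemma 4). He characterizes Rényi divergence by the case $\delta=0$ of our inequality, and applies it round by round to prove a concurrent composition theorem. The case of indicator functions is the probability preservation bound that Mironov (2017) uses to pass from Rényi DP to (1). Our last step is a form of his argument.

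Several other ingredients are familiar. Truncating a conditional probability to absorb $\delta$ is standard in proofs of basic composition (Dwork and Roth, 2014, Appendix B). The piecewise linear bound (4) below comes from the hypothesis testing view of privacy (Wasserman and Zhou, 2010; Kairouz et al., 2015), and Dong et al. (2022) relate the slopes of such curves to Rényi divergence. The bound on a ratio of hyperbolic cosines in (5) is equivalent to one of Bun and Steinke (2016).

### 1.2 Summary of Contributions

We give a new proof of the following result, which is stated precisely as Theorem 2.

**Informal Theorem** (Whitehouse et al., 2023). *An interaction with adaptively chosen parameters $(\epsilon_m,\delta_m)$ is $(\epsilon,\delta'+\delta'')$-DP if it always keeps $\sum_m\delta_m\le\delta''$ and $\sqrt{2\log(1/\delta')\sum_m\epsilon_m^2}+\frac12\sum_m\epsilon_m^2\le\epsilon$.*

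Our contribution is to put an additive $\delta$ into the Hölder form of a Rényi bound, restricted to $[0,1]$-valued functions. The resulting inequality has two useful properties.

**It composes.** One induction (Lemma 1) handles both privacy parameters. This replaces steps 3 and 4 above, and it also yields the approximate zCDP filter (Theorem 1).

**It follows directly from (1).** We only apply the definition to the level sets of a function (Lemma 2). This removes step 1 and reduces step 2 to integrating an explicit step function.

No result about privacy is used without proof. The privacy odometers of Whitehouse et al. are a separate result under a different hypothesis, and we do not treat them.

## 2 Background on Differential Privacy

Outputs lie in an arbitrary measurable space $\mathcal Y$. The $n$th algorithm $A_n(x;h)$ receives a dataset $x$ and a *history* $h\in\mathcal Y^{n-1}$ of earlier outputs. For neighbors $x,x'$, we write $P_n(\cdot\mid h)$ and $Q_n(\cdot\mid h)$ for the probability kernels giving the laws of $A_n(x;h)$ and $A_n(x';h)$. The parameters $\epsilon_n,\delta_n,\rho_n$ are nonnegative measurable functions of $h$, an argument we usually omit.

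**Definition 1** (Conditional DP). $A_n$ is *conditionally $(\epsilon_n,\delta_n)$-DP* if $A_n(\cdot\,;h)$ is $(\epsilon_n(h),\delta_n(h))$-DP for every history $h$.

The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$ if $P\ll Q$, and is infinite otherwise. We write $D_1$ for the Kullback–Leibler divergence. Divergences are needed only for Theorem 1.

**Definition 2** (Approximate zCDP; Bun and Steinke, 2016; Papernot and Steinke, 2022). An algorithm is *$\delta$-approximate $\rho$-zCDP* if its output laws on any two neighbors can be written as
$$
P=(1-\delta)P'+\delta P'',\qquad Q=(1-\delta)Q'+\delta Q''
$$
for probability measures such that $D_\alpha(P'\|Q')\le\alpha\rho$ and $D_\alpha(Q'\|P')\le\alpha\rho$ for all $\alpha\ge1$. We call $A_n$ *conditionally* $\delta_n$-approximate $\rho_n$-zCDP if, for any two neighbors, there are kernels $P_n',P_n'',Q_n',Q_n''$ giving such a representation at every history.

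**Tests:** A *test* is a measurable function with values in $[0,1]$. We write $Pf=\int f\,dP$.

**Definition 3.** Let $s\ge1$, $K\ge1$ and $\delta\ge0$. A pair $(P,Q)$ of probability measures is *$(s,K,\delta)$-bounded* if
$$
Pf\le K\,\|f\|_{L^s(Q)}+\delta\qquad\text{for every test }f. \tag{3}
$$

The textbook measure theory we use is recalled in Appendix A.

## 3 Privacy Filters

We first state the two filters of Whitehouse et al. (2023). The second is given in the form of their Appendix D, which keeps $\delta'$ and $\delta''$ separate. We write $A_{1:N}$ for the algorithm releasing the first $N$ outputs, and we allow $N=\inf\emptyset=\infty$.

**Theorem 1** (Approximate zCDP filter). *Let each $A_n$ be conditionally $\delta_n$-approximate $\rho_n$-zCDP. For $\rho\ge0$ and $\delta\in[0,1)$, put*
$$
N=\inf\Big\{n\ge0:\ \sum_{m\le n+1}\rho_m>\rho\ \text{ or }\sum_{m\le n+1}\delta_m>\delta\Big\}.
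$$
*Then $A_{1:N}$ is $\delta$-approximate $\rho$-zCDP.*

**Theorem 2** ($(\epsilon,\delta)$-DP filter). *Let each $A_n$ be conditionally $(\epsilon_n,\delta_n)$-DP. For $\epsilon>0$, $\delta'\in(0,1)$ and $\delta''\ge0$, put*
$$
N=\inf\Big\{n\ge0:\ \sqrt{2\log(1/\delta')\sum_{m\le n+1}\epsilon_m^2}+\frac12\sum_{m\le n+1}\epsilon_m^2>\epsilon\ \text{ or }\sum_{m\le n+1}\delta_m>\delta''\Big\}.
$$
*Then $A_{1:N}$ is $(\epsilon,\delta'+\delta'')$-DP.*

In both theorems, the history determines whether the next round would exceed the budget. From the first such round onward, let the algorithms output a new symbol $\bot$ and have zero privacy parameters. Do the same at any history containing $\bot$. The output is then $A_{1:N}$ padded with $\bot$'s, and *the budget holds along every infinite sequence of outputs*. We work with this padded interaction, so $N$ plays no further role.

### 3.1 The $(\epsilon,\delta)$-DP Filter

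Adaptivity is harmless for (3) because the first round has constant parameters, and what follows it is another interaction with a smaller budget.

**Lemma 1** (Composition). *Let $P,Q$ be the laws on $\mathcal Y^\infty$ generated by kernels $(P_n),(Q_n)$. Suppose that $(P_n,Q_n)$ is $(s,K_n,\delta_n)$-bounded at every history, where $K_n$ and $\delta_n$ may depend on the history. If $\prod_nK_n\le K$ and $\sum_n\delta_n\le\delta$ along every sequence, then $(P,Q)$ is $(s,K,\delta)$-bounded.*

*Proof.* We prove (3) for tests $f$ of the first $k$ coordinates by induction on $k$, for all kernels and budgets at once. For $k=0$ the test is constant and (3) is clear.

Let $k\ge1$. Given a first output $y$, let $P^y,Q^y$ be the laws of the remaining outputs, and let $f_y=f(y,\cdot)$. The remaining rounds satisfy the hypothesis with budgets $K/K_1$ and $\delta-\delta_1$. By induction,
$$
g(y):=\big(P^yf_y-(\delta-\delta_1)\big)_+\ \le\ \frac K{K_1}\,\|f_y\|_{L^s(Q^y)}.
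$$
The function $g$ is itself a test, so the bound for the first round gives
$$
Pf\ \le\ P_1g+\delta-\delta_1\ \le\ K_1\|g\|_{L^s(Q_1)}+\delta\ \le\ K\|f\|_{L^s(Q)}+\delta.
$$
The last step uses $\int Q^y(f_y^s)\,Q_1(dy)=Q(f^s)$.

An arbitrary test is a limit in $L^1(P+Q)$ of tests of finitely many coordinates, and (3) passes to the limit. $\square$

**Lemma 2** (One round). *Suppose that $P(G)\le e^\epsilon Q(G)+\delta$ and $Q(G)\le e^\epsilon P(G)+\delta$ for all events $G$. Let $\alpha>1$ and $s=\alpha/(\alpha-1)$. Then $(P,Q)$ is $(s,e^{(\alpha-1)\epsilon^2/2},\delta)$-bounded.*

*Proof.* Put $b=1/(1+e^\epsilon)$, and let $z$ equal $e^\epsilon$ on $(0,b)$ and $e^{-\epsilon}$ on $[b,1)$. Then $\int_0^qz$ equals $e^\epsilon q$ for $q\le b$, and $1-e^{-\epsilon}(1-q)$ for $q\ge b$. Hence
$$
P(G)\le\delta+\int_0^{Q(G)}z(u)\,du, \tag{4}
$$
by the first hypothesis if $Q(G)\le b$, and by the second hypothesis applied to $G^c$ otherwise.

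Given a test $f$, let $f^*$ be its decreasing rearrangement: the nonincreasing function on $(0,1)$ whose distribution is that of $f$ under $Q$. The set $\{f^*>t\}$ is an initial interval of length $Q(f>t)$. By (4), Fubini's theorem and Hölder's inequality,
$$
Pf=\int_0^1P(f>t)\,dt\ \le\ \delta+\int_0^1z(u)f^*(u)\,du\ \le\ \delta+\|z\|_\alpha\,\|f\|_{L^s(Q)}.
$$
Finally, since $\tanh u\le u$ for $u\ge0$,
$$
\|z\|_\alpha^\alpha=\frac{e^{\alpha\epsilon}+e^{(1-\alpha)\epsilon}}{1+e^\epsilon}
=\frac{\cosh((\alpha-\frac12)\epsilon)}{\cosh(\epsilon/2)}
=\exp\int_{\epsilon/2}^{(\alpha-1/2)\epsilon}\tanh u\,du\ \le\ e^{\alpha(\alpha-1)\epsilon^2/2}. \tag{5}
$$
Taking $\alpha$th roots completes the proof. $\square$

*Proof of Theorem 2.* Let $L=\log(1/\delta')$, and define $\rho>0$ by $\epsilon=\rho+2\sqrt{\rho L}$. The budget says that $\frac12\sum_n\epsilon_n^2\le\rho$ and $\sum_n\delta_n\le\delta''$. Choose $\alpha=1+\sqrt{L/\rho}$, so that $\epsilon=\alpha\rho+L/(\alpha-1)$.

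By Lemmas 1 and 2, the output laws $P,Q$ on any two neighbors are $(\frac\alpha{\alpha-1},e^{(\alpha-1)\rho},\delta'')$-bounded. Taking $f$ to be the indicator of an event $G$, we get
$$
P(G)-\delta''\ \le\ e^{(\alpha-1)\rho}\,Q(G)^{1-1/\alpha}\ =\ \big(e^\epsilon Q(G)\big)^{1-1/\alpha}(\delta')^{1/\alpha}\ \le\ e^\epsilon Q(G)+\delta',
$$
because a weighted geometric mean of two numbers is at most the larger one. $\square$

**Remark.** For $\epsilon>0$, concavity gives $\tanh u\le(2u/\epsilon)\tanh(\epsilon/2)$ on the interval of integration in (5). This improves $\epsilon^2/2$ to $\epsilon\tanh(\epsilon/2)$, the constant obtained for pure DP by Steinke (2024). The same proof therefore allows the budget $R+2\sqrt{R\log(1/\delta')}\le\epsilon$, where $R=\sum_m\epsilon_m\tanh(\epsilon_m/2)$. This expression never exceeds (2), lower-order term included.

### 3.2 The Approximate zCDP Filter

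Theorem 1 also follows from Lemma 1. To translate divergences into tests we use the duality of $L^p$ spaces, as Lyu (2022) does.

**Lemma 3** (Duality). *Let $\alpha>1$, $s=\alpha/(\alpha-1)$, $\rho\ge0$ and $K=e^{(\alpha-1)\rho}$. Then $D_\alpha(P\|Q)\le\alpha\rho$ if and only if $(P,Q)$ is $(s,K,0)$-bounded.*

*Proof.* The divergence bound says that $r=dP/dQ$ exists and $\|r\|_{L^\alpha(Q)}\le K$. This implies (3) by Hölder's inequality.

Conversely, (3) with $\delta=0$ forces $P\ll Q$, and it extends by scaling to all bounded $f\ge0$. With $r_k=\min(r,k)$, it gives
$$
\|r_k\|_{L^\alpha(Q)}^\alpha\le P(r_k^{\alpha-1})\le K\|r_k\|_{L^\alpha(Q)}^{\alpha-1}.
$$
So $\|r_k\|_{L^\alpha(Q)}\le K$, and we let $k\to\infty$. $\square$

*Proof of Theorem 1.* Fix two neighbors, with output laws $P,Q$. Let $P',Q'$ be the laws generated by the kernels $(P_n'),(Q_n')$ of Definition 2, taken to be point masses at $\bot$ in padded rounds. We apply Lemma 1 twice.

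First, $(1-\delta_n)P_n'\le P_n$, so $(P_n',P_n)$ is $(1,(1-\delta_n)^{-1},0)$-bounded. Since $\prod_n(1-\delta_n)\ge1-\sum_n\delta_n\ge1-\delta$, Lemma 1 gives $(1-\delta)P'\le P$. The difference is a nonnegative measure of mass $\delta$, so $P=(1-\delta)P'+\delta P''$ for some probability measure $P''$. The same holds for $Q$.

Second, let $\alpha>1$. By Lemma 3, $(P_n',Q_n')$ is $(\frac\alpha{\alpha-1},e^{(\alpha-1)\rho_n},0)$-bounded. Since $\sum_n\rho_n\le\rho$, Lemmas 1 and 3 give $D_\alpha(P'\|Q')\le\alpha\rho$. By symmetry, $D_\alpha(Q'\|P')\le\alpha\rho$. The case $\alpha=1$ follows by letting $\alpha\downarrow1$, since $D_1\le D_\alpha$ by Jensen's inequality. $\square$

Each order $\alpha>1$ was treated separately, so this also proves the filter for approximate Rényi DP of a single order.

## 4 Future Directions

The rearrangement step in Lemma 2 applies to any bound of the form (4) with nonnegative $z\in L^\alpha$. Thus an algorithm described by such a trade-off curve can be charged the factor $\|z\|_\alpha$ in Lemma 1. This discards information about the curve. Some loss is unavoidable in general, because the filter that composes trade-off curves exactly is invalid (Regehr et al., 2026; Tran et al., 2026). It would be interesting to know whether another functional in place of the $L^s$ norm gives tighter filters with an equally short induction.

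## Appendix A: Measure-Theoretic Formalism

**Laws of Interactions:** By the Ionescu-Tulcea theorem, a sequence of probability kernels on arbitrary measurable spaces determines a unique law on the infinite product. The same theorem makes $y\mapsto P^y$ a kernel with $Pf=\int P^yf_y\,P_1(dy)$. In particular, the function $g$ in Lemma 1 is measurable.

**Approximating Tests:** Events depending on finitely many coordinates form an algebra that generates the product $\sigma$-algebra. Simple functions over this algebra are therefore dense in $L^1(P+Q)$, and clipping them to $[0,1]$ does not increase their distance to a test. Both sides of (3) are continuous under this approximation, since $|u^s-v^s|\le s|u-v|$ on $[0,1]$.

**Rearrangement:** In Lemma 2, take $f^*(u)=\inf\{t\in[0,1]:Q(f>t)\le u\}$. By right continuity of $t\mapsto Q(f>t)$, we have $f^*(u)>t$ exactly when $u<Q(f>t)$, for every $t\in[0,1]$. This gives both properties of $f^*$ used there.

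**Null Histories:** Theorem 2 is unchanged if conditional DP is assumed only almost surely. Suppose the bound on $P_n$ in terms of $Q_n$ holds outside a $P$-null set of histories, and the reverse bound holds outside a $Q$-null set. Redefine $P_n:=Q_n$ on the first set and $Q_n:=P_n$ on the rest of the second. Neither output law changes, and both bounds now hold at every history.
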